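\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite,booktabs}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\lmin}{\underline{\lambda}}
\newcommand{\lsum}{\bar{\lambda}}

\title{\LARGE\bf Sharp Exponents for Learning Analytic Dynamics from a Finite
Regulation Transient: Window Length, Damping, and Probing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how accurately an unknown nonlinearity can be learned from a finite window of one regulation transient, and how much a small probing input adds. The plant is controllable, has order $n\ge2$, and contains an analytic matched uncertainty and a disturbance bounded by $\delta$. An analytic feedback regulates it to an exponentially stable operating point, with generic poles and a generic initial state. The window has length $T\ge1$ and the probing amplitude is at most $a$. For all small $\delta$ and $a$, the best worst-case error on a compact region of the domain of attraction lies between $\delta^{C\beta}$ and $\delta^{c\beta}$, where
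\[
 \beta=L_a^{-1}\min\big\{L_a^{1/n},\,(L_aT^{\chi})^{1/(n+(n-1)\chi)}\big\}.
\]
Here $L_a=\log(1/\max\{a,\delta\})$, $\chi=\pi/(2\arcsin\xi)$, and $\xi$ is the smallest damping ratio of the closed-loop poles. The constants $c,C$ do not depend on $\delta$, $a$, or $T$. The worst case is over uncertainties bounded on a fixed thin complex neighborhood of the region. The lower bound holds for every probing strategy and every learner. The upper bound is attained, with probability at least $1-a$, by a multirate random dither and a sufficiently fine Gaussian network trained outside the loop from finite-time memory matrices.
\end{abstract}

\section{Introduction}
A learning controller must regulate a plant and also produce a model of it. These tasks compete, since successful regulation removes the motion from which the model is built. The conflict has been studied since the work on dual control \cite{Feldbaum}.

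Deterministic learning avoids the conflict by using recurrent motion, which persistently excites the radial-basis-function (RBF) neurons near the orbit \cite{WangHill2006,WangHillBook}. Concurrent and composite learning instead store data from an informative finite interval \cite{Chowdhary,PanYu}. Yuan, Zhou, and Fu \cite{EDL} recently joined these ideas in \emph{extended deterministic learning} (EDL), which learns from a regulation transient under a local finite-time excitation (FTE) condition. In that theory FTE is a hypothesis, and accuracy is expressed through the excitation level of one fixed network. This leaves open how much information the transient contains, how long it should be recorded, how the feedback gain matters, and what is gained by perturbing it slightly.

Several results bear on these questions. For finite analytic dictionaries, identification from one experiment obeys a zero--one law \cite{Boulle}, and random inputs give finite-sample guarantees \cite{Musavi}. For the whole analytic class, Shumaylov \emph{et al.} \cite{Shumaylov} characterize uniqueness from an exact trajectory and observe that a planar spiral is a uniqueness set. Coman and Poletsky \cite{CP} and Kadyrov and Lawrence \cite{KL} give sharp bounds for polynomials that are small on exponential curves. Binyamini and Salant \cite{BS} treat integer polynomials along trajectories of polynomial vector fields. These polynomial bounds cannot be transferred to analytic functions by truncation, because the amplification at degree $N$ is far larger than the reciprocal of the truncation error $e^{-cN}$. Sharp estimates for analytic continuation are known in one variable \cite{Trefethen,GH}, but a transient is only a curve in an $n$-dimensional space.

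This paper finds the optimal learning exponent, up to constant factors, jointly in the disturbance level, the window length, and the probing amplitude. The result covers controllable analytic plants under analytic feedback, with generic stable poles and initial states, when the disturbance and the probing are small. It has three consequences. First, on a fixed window the exponent is governed by the smallest damping ratio, and \emph{less} oscillatory transients are asymptotically more informative. Second, any fixed positive probing amplitude makes the error a power of $\delta$, which is impossible without probing, even next to the trajectory. Third, there is a sharp order for the time at which the memory can be frozen.

The proof has two parts. For the unprobed transient, continuation through a sector of complex time is matched by a growth estimate for Laplace transforms outside the cone spanned by the decay rates. The interpolation products and the operators that isolate one coefficient follow \cite{CP,KL}, and the duality step is standard in optimal recovery \cite{MR}. The growth estimate is in the spirit of \cite{CR}. For the probed transient, random dither is shown to fill a thin tube, and Demailly's use of the Ohsawa--Takegoshi theorem \cite{OT,Demailly} transfers information from each scale to the next. A qualitative precursor is the smooth nonpluripolar curve of \cite{DF}.

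Section~II gives the setting and the analytic tools. Section~III states and proves the main results. Section~IV evaluates them for second-order loops, and Section~V concludes.

\section{Preliminaries and Problem Statement}
\subsection{Notation}
The Euclidean norm is $\|\cdot\|$, and $\|g\|_E$ is the supremum of $\|g\|$ on a set $E$. For integer vectors, $|k|=\sum_j|k_j|$. Multi-indices $\alpha,\alpha'$ have nonnegative entries, and $z^\alpha=\prod_jz_j^{\alpha_j}$. The positive constants $c,C$ may change from line to line. They may depend on the plant, the feedback, the initial state, and the fixed design data. They never depend on $\delta$, $a$, $T$, or the number of neurons.

\subsection{Extended Deterministic Learning}
Consider the plant of \cite{EDL} with a bounded disturbance:
\begin{equation}
 \dot x=Ax+B[u+f(x)+d(t)],\qquad \|d(t)\|\le\delta .
 \label{eq:plant}
\end{equation}
Here $x\in\R^n$ and $u\in\R^m$ are measured, $A$ and $B$ are known, and $f$ is unknown. Let $S(x)\in\R^q$ be a vector of Gaussian RBFs with a common width and distinct centers. A subscript $f$ on a signal denotes its response through the filter $1/(s+\lambda_f)$, $\lambda_f>0$, from rest. With $B^\dagger$ a left inverse of $B$, the measurable signal
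\[
 y=B^\dagger\big[x-e^{-\lambda_ft}x(0)-\lambda_fx_f-Ax_f-Bu_f\big]
\]
is the filtered version of $f(x)+d$. EDL accumulates
\begin{equation}
 \dot M=S_fS_f^T,\qquad \dot Q=S_fy^T
 \label{eq:MQ}
\end{equation}
from zero initial values on $[0,t_b]$, freezes both matrices, and drives the weights by $M\widehat W-Q$. Local FTE asks that the block of $M(t_b)$ belonging to the active neurons be positive definite.

\subsection{Problem Statement}
On a window $[0,T]$, apply
\begin{equation}
 u=u_0(x)+v(t),\qquad \|v(t)\|\le a.
 \label{eq:input}
\end{equation}
The regulator $u_0$ is fixed, for example $u_0=Kx-W_0^TS(x)$. The probing input $v$ may be random and may depend on the data. Write $x^v$ for the trajectory with $d=0$, and $x^\circ$ for the trajectory with $d=v=0$. The assumptions are as follows.

\emph{(A1)} $n\ge2$, $(A,B)$ is controllable, $B$ has full column rank, and $f$ and $u_0$ are real analytic on $\R^n$.

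\emph{(A2)} The trajectory $x^\circ$ converges to an equilibrium $x_e$ whose linearization has poles $-\lambda_1,\dots,-\lambda_n$ with $\re\lambda_j>0$. For some $C_0>0$,
\begin{equation}
 \Big|\sum\nolimits_jk_j\lambda_j\Big|\ge e^{-C_0|k|},\qquad k\in\mathbb Z^n\setminus\{0\}.
 \label{eq:dioph}
\end{equation}

The poles are then distinct and nonresonant. Poincar\'e's linearization theorem \cite{Arnold} gives holomorphic coordinates $\Phi=(\Phi_1,\dots,\Phi_n)$ near $x_e$ in which the unforced loop is $\dot\Phi_j=-\lambda_j\Phi_j$. This relation extends $\Phi$ along the flow, holomorphically near every compact subset of the domain of attraction (cf.\ \cite{LanMezic}).

\emph{(A3)} Every mode is present: $\Phi_j(x(0))\ne0$ for all $j$.

Remark~1 shows that \eqref{eq:dioph} and (A3) are generic. Normalize $\Phi_j(x(0))=1$, so that
\begin{equation}
 \Phi^\alpha(x^\circ(t))=e^{-\mu_\alpha t},\qquad \mu_\alpha=\sum\nolimits_j\alpha_j\lambda_j .
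 \label{eq:modes}
\end{equation}

Let $\Omega$ be a compact connected subset of the domain of attraction that contains the trajectory $x^\circ$ and a cube $\Omega_0$. Put $U_r=\{z\in\Cx^n:\dist(z,\Omega)<r\}$. Fix $U=U_{r_0}$ with $r_0$ sufficiently small; in particular, $f$, $u_0$, and $\Phi$ are bounded and holomorphic on $U$.

A \emph{competitor} is a function $f_1$, holomorphic on $U$ and real at real points, with $\|f_1-f\|_U\le1$. It is \emph{consistent} with a record $(x,u)$ on $[0,T]$ if the record satisfies \eqref{eq:plant} with $f_1$ and some disturbance bounded by $\delta$. The objective is to find the smallest error that a model can guarantee against all consistent competitors.

We will repeatedly use the following estimate. Trajectories $x_1,x_2$ from $x(0)$, driven by sufficiently small total perturbations $w_i=v_i+d_i$, satisfy
\begin{equation}
 \sup_{t\ge0}\|x_1-x_2\|\le C\sup_{t\ge0}\|w_1-w_2\|.
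 \label{eq:iss}
\end{equation}
Indeed, Gronwall's inequality applies until a fixed time at which both lie in a small invariant ellipsoid around $x_e$. There the loop is a contraction in a quadratic Lyapunov norm.

\subsection{Analytic Tools}
\emph{(T1) Two-constants inequality} \cite{Klimek,Vessella}. Let $V\subset\Cx^k$ be open and connected, $X\subset V$ compact, and $Y\subset V$ a cube of $\R^k$. There is $c\in(0,1)$ such that
\[
 \|g\|_X\le\|g\|_E^{c}\,\|g\|_V^{1-c}
\]
for all bounded holomorphic $g$ on $V$ and all measurable $E\subset Y$ with at least half the volume of $Y$. A constant prefactor can always be removed by applying the inequality to powers of $g$. The exponent is invariant under translation and dilation.

\emph{(T2) Hermite's formula.} Let $\Pi$ be the monic polynomial with given distinct nodes as zeros. Let $p$ be holomorphic on a closed disk whose interior contains the nodes and $\mu$. The Lagrange interpolation error at $\mu$ and the divided difference of $p$ on the nodes are, respectively,
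\[
 \frac1{2\pi\mathrm i}\oint\frac{\Pi(\mu)\,p(z)\,dz}{\Pi(z)(z-\mu)},
 \qquad
 \frac1{2\pi\mathrm i}\oint\frac{p(z)\,dz}{\Pi(z)} .
\]

\emph{(T3) Extension from a point} \cite{OT,Demailly}. Let $V\subset U$ be open and pseudoconvex, let $\psi$ be plurisubharmonic on $V$, and let $\psi(z_0)>-\infty$. There is a holomorphic $F$ on $V$ with
\[
 |F(z_0)|\ge c\,e^{\psi(z_0)},\qquad
 |F(z)|\le r^{-n}\sup_{\|z'-z\|<r}e^{\psi(z')}
\]
whenever the last ball lies in $V$. The constant $c$ depends only on $n$ and the diameter of $U$. This is the Ohsawa--Takegoshi theorem with weight $e^{-2\psi}$, followed by the mean value inequality.

\section{Main Results}
\subsection{The Learning Exponent and a Scheme That Attains It}
Let $\xi=\min_j\re\lambda_j/|\lambda_j|$ be the smallest damping ratio. Put $\theta=\arcsin\xi$ and $\chi=\pi/(2\theta)\ge1$.

\textbf{Definition 1 (learning exponent):} For $L,T\ge1$, let
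\begin{equation}
 N(L,T)=\min\big\{L^{1/n},\,(LT^\chi)^{1/(n+(n-1)\chi)}\big\}.
 \label{eq:N}
\end{equation}
With $L_a=\log(1/\max\{a,\delta\})$, the \emph{learning exponent} is $\beta=N(L_a,T)/L_a$.

The number $N=N(L,T)$ satisfies
\begin{equation}
 N^n=L\min\{1,(T/N^{n-1})^\chi\},
 \label{eq:balance}
\end{equation}
and $T\le N^{n-1}$ exactly when $T\le L^{1-1/n}$. Changing $L$ or $T$ by a bounded factor changes $N$ by a bounded factor. We freeze the memory at $t_b=\lfloor\min\{T,L_a\}\rfloor$, so that $N(L_a,t_b)\ge cN(L_a,T)$.

\emph{The dither.} If $a\le\delta$, take $v=0$. Otherwise set
\[
 \ell_0=\log(1/\delta),\qquad \ell_{i+1}=(\log\ell_i)^3,
\]
and stop at the first index $I$ with $(\log\ell_I)^2\le2L_a$. For $0\le i\le I$, let
\[
 a_i=\min\{a^2,e^{-(\log\ell_i)^2}\},
\]
and let $h_i$ be the largest power of $1/n$ not exceeding $\ell_i^{-n-6}$. The signal $v_i$ is constant on consecutive intervals of length $h_i$, with values uniform on $[-a_i,a_i]^m$. All values are independent. Apply
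\begin{equation}
 v=v_0+\dots+v_I\quad\text{on }[0,t_b],
 \label{eq:dither}
\end{equation}
and $v=0$ afterward. For small $a$, the recursion terminates, and
\begin{equation}
 \ell_i\ge L_a,\quad \ell_{i+1}\le\sqrt{\ell_i}\ \ (i<I),\quad \sum\nolimits_{j\le i}a_j\le3a_i .
 \label{eq:levels}
\end{equation}
In particular $\|v\|\le a$. The dither does not depend on $f$.

\emph{The learner.} Choose a network and a matrix $H\succ0$ such that, for some unknown $W^*$ and a fixed constant $R$,
\begin{equation}
\begin{gathered}
 \|w^TS\|_U^2\le w^THw\quad\text{for all }w\in\R^q,\\
 \|f-W^{*T}S\|_{U\cap\R^n}\le\delta,\qquad \tr(W^{*T}HW^*)\le R^2 .
\end{gathered}
\label{eq:net}
\end{equation}

Such a choice exists for every $\delta\le1$. As $U$ is thin, its closure lies in the interior of a compact convex set $Z$ near which $f$ is holomorphic. Derivatives of a Gaussian with respect to its center span all its polynomial multiples, and finite differences on a fine lattice approximate these derivatives. Polynomial approximation on $Z$ \cite{Hormander} thus gives a lattice network within $\delta$ of $f$ on $Z$. Take $H=C\re\int_ZS\bar S^{T}d\mathrm{vol}$. The first line of \eqref{eq:net} follows from the mean value inequality, and one may take $R=C(\|f\|_Z+1)$.

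The learning law keeps the memory and leakage terms of \cite{EDL}, with the leakage measured by $H$:
\begin{equation}
 \dot{\widehat W}=-\gamma\big[\widehat W+\kappa H^{-1}(M\widehat W-Q)\big],
 \label{eq:law}
\end{equation}
where $\gamma>0$ and $\kappa=1/(\delta^2t_b)$. The weights $\widehat W$ are not fed back during the window.

\textbf{Theorem 1 (optimal learning from a finite transient):}
Let (A1)--(A3) hold. There are $a_*,c,C>0$ such that the following statements hold for all $0<\delta\le a_*$, $0\le a\le a_*$, and $T\ge1$.

(i) Use the dither above, a network satisfying \eqref{eq:net}, and the law \eqref{eq:law}. With probability at least $1-a$, for every disturbance with $\|d\|\le\delta$, the weights converge exponentially to a limit $\overline W$ with
\begin{equation}
 \|f-\overline W^TS\|_\Omega\le\delta^{c\beta}.
 \label{eq:upper}
\end{equation}
The same bound holds with any consistent competitor in place of $f$.

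(ii) There is a competitor $f_1$ with
\begin{equation}
 \|f_1-f\|_{\Omega_0}\ge2\delta^{C\beta}
 \label{eq:lower}
\end{equation}
that is consistent with every record produced by $f$ with $d=0$ and $\|v\|\le a$. Hence no probing strategy and no learner can guarantee an error below $\delta^{C\beta}$ on $\Omega_0$.

The next three subsections contain the proof.

\subsection{The Unprobed Transient}
Put $\lmin=\min_j\re\lambda_j$ and $\lsum=\sum_j|\lambda_j|$. A \emph{box} of side $s$ is a set $\mathcal B=\alpha_0+\{0,\dots,s-1\}^n$ of multi-indices. It has $J=s^n$ elements, and its nodes $\mu_\alpha$ are distinct.

\textbf{Lemma 1:} There is $C_1$ such that, for every box and every $\alpha\in\mathcal B$, the number
\[
 c_\alpha=\prod_{\alpha'\in\mathcal B\setminus\{\alpha\}}\frac{s}{\mu_\alpha-\mu_{\alpha'}}
\]
satisfies $e^{-C_1J}\le|c_\alpha|\le e^{C_1J}$.

\emph{Proof:} Each difference has modulus at most $\lsum s$, which gives the lower bound. For the upper bound, split the box into $s^{n-1}$ lines parallel to the first axis. The nodes of a line form an arithmetic progression with step $\lambda_1$. Its $(j+1)$st nearest node to $\mu_\alpha$ is at distance at least $j|\lambda_1|/2$. Its nearest node is either $\mu_\alpha$ itself, which is omitted, or at distance at least $e^{-C_0ns}$. Since $(s-1)!\ge(s/e)^{s-1}$, each line contributes a factor of at most $e^{Cs}$. \hfill$\square$

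The next lemma is the source of the damping ratio in the lower bound.

\textbf{Lemma 2:} Fix $b>0$. Let $1\le T\le L^{1-1/n}$ and $N=N(L,T)$. Let $p(\mu)=\int e^{-\mu t}d\nu(t)$, where $\nu$ is a complex measure on $[0,T]$ of total variation at most $e^L$. If $|p(\mu_\alpha)|\le2e^{b|\alpha|}$ for all $\alpha$, then
\begin{equation}
 \log|p(\mu)|\le CN^{n-1}(N+|\mu|),\qquad\mu\in\Cx .
 \label{eq:growth}
\end{equation}

\emph{Proof:} Put $b'=\max\{1,b/\lmin\}$, $\tilde p(\mu)=\frac12e^{-b'T\mu}p(\mu)$, and $\psi=\log|\tilde p|$. Then $\psi(\mu_\alpha)\le0$ for every $\alpha$. Moreover, $\psi\le L+(b'+1)T|\mu|$ everywhere, and $\psi\le L-T\re\mu$ when $\re\mu\ge0$.

The nonnegative combinations of the $\lambda_j$ fill the closed cone $\mathcal C=\{|\arg\mu|\le\varphi\}$, where $\varphi=\pi/2-\theta$. Write $\Delta(\mu)=\dist(\mu,\mathcal C)$.

\emph{Step 1: growth away from the cone.} Let $\varphi'=\varphi+\theta/2$ and $r_1=L/(T\cos\varphi')$. For $|\mu|\ge r_1$, the bounds above give
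\begin{equation}
 \psi(\mu)\le
 \begin{cases}
 0,&|\arg\mu|\le\varphi',\\
 CT\Delta(\mu),&|\arg\mu|>\varphi' .
 \end{cases}
 \label{eq:outer}
\end{equation}
Thus $\psi_*=\max\{0,\sup_{\mathcal C}\psi\}$ is finite, and it is attained on $\mathcal C$ if it is positive.

Let $\rho=\chi/(1+\chi)$, so that $\rho(\pi-\varphi)=\pi/2$. The function
\[
 \psi_0(\mu)=\re(-\mu)^\rho=|\mu|^\rho\sin\big(\rho(|\arg\mu|-\varphi)\big)
\]
is harmonic outside $\mathcal C$, where $0\le\psi_0\le\Delta^\rho$. It is at least $c|\mu|^\rho$ when $|\arg\mu|\ge\varphi'$. By \eqref{eq:outer} and the maximum principle,
\[
 \psi\le\psi_*+CLr_1^{-\rho}\psi_0\quad\text{on }\{|\mu|<r_1\}\setminus\mathcal C .
\]
Now $Lr_1^{-\rho}\le L^{1-\rho}T^\rho=N^{n-\rho}$ and $T\le N^{n-1}$. Together with \eqref{eq:outer}, this yields
\begin{equation}
 \psi(\mu)\le\psi_*+C_2N^{n-1}(N+\Delta(\mu)),\qquad\mu\in\Cx .
 \label{eq:offcone}
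\end{equation}

\emph{Step 2: size on the cone.} Suppose that $\psi_*=\psi(\mu_*)>0$, where $\mu_*=\sum_jt_j\lambda_j$ with $t_j\ge0$. Take the box of side $s$ with corner $(\lfloor t_1\rfloor,\dots,\lfloor t_n\rfloor)$. Its nodes lie within $\lsum s$ of $\mu_*$, and $|\tilde p|\le1$ at each node. By Lemma~1, the Lagrange interpolant of $\tilde p$ has modulus at most $e^{CJ}$ at $\mu_*$.

Apply (T2) on the circle $|z-\mu_*|=Ds$ with $D=(1+e)\lsum$. There $|\Pi(\mu_*)/\Pi(z)|\le e^{-J}$, so \eqref{eq:offcone} gives
\[
 e^{\psi_*}\le e^{CJ}+\exp\big(\psi_*-J+C_2N^{n-1}(N+Ds)\big).
\]
Choose $s=\lceil C'N\rceil$ with $C'$ large. Since $n\ge2$, the last term is at most $e^{\psi_*}/2$. Hence $\psi_*\le CN^n$. Substituting into \eqref{eq:offcone} and using $T\le N^{n-1}$ to return from $\tilde p$ to $p$ proves \eqref{eq:growth}. \hfill$\square$

\textbf{Lemma 3:} For large $L$ and any $T\ge1$, let $N=N(L,T)$. Let $\mathcal G$ be the set of scalar holomorphic functions with
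\[
 \|g\|_U\le1,\qquad |g(x^\circ(t))|\le e^{-L}\quad(0\le t\le T).
\]
(i) Every $g\in\mathcal G$ satisfies $\|g\|_\Omega\le e^{-cN}$. This also holds with any fixed $U_r\subset U$ in place of $U$.
(ii) Some $g\in\mathcal G$, real at real points, satisfies $\|g\|_{\Omega_0}\ge e^{-CN}$.

\emph{Proof:} Fix a large $t_0$ and put
\[
 \Psi(z)=\Phi^{-1}(z_1e^{-\lambda_1t_0},\dots,z_ne^{-\lambda_nt_0}),
\]
using the local inverse at $x_e$. Then $\Psi$ maps the polydisk $|z_j|\le2$ into $U$. Steps 1 and 2 prove (i), and Steps 3 and 4 prove (ii).

\emph{Step 1: continuation in time.} For $g\in\mathcal G$, write $g\circ\Psi=\sum g_\alpha z^\alpha$, where $|g_\alpha|\le2^{-|\alpha|}$. The function
\[
 G(w)=g(x^\circ(t_0+w))=\sum\nolimits_\alpha g_\alpha e^{-\mu_\alpha w}
\]
is holomorphic and bounded by $1$ in the sector $|\arg w|<\theta$. By (T1) on a fixed complex neighborhood of $[0,2t_0]$, we have $|g(x^\circ(t))|\le e^{-cL}$ for $0\le t\le\max\{T,2t_0\}$. Hence $|G|\le e^{-cL}$ on $[0,T/2]$.

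The map $w\mapsto(w^{2\chi}-(T/2)^{2\chi})^{1/2}$ takes the sector slit along $[0,T/2]$ onto the right half-plane. The harmonic measure of the slit at a real point $w>T/2$ is therefore $\frac2\pi\arcsin\big((T/(2w))^\chi\big)$. It follows that
\[
 \log|G(w)|\le-cL\min\{1,(T/w)^\chi\},\qquad w>0 .
\]
For any $\tau>0$, apply (T1) in the disk $|w-\tau|<\xi\tau$, which lies in the sector. On $|w-\tau|\le\xi\tau/2$ we obtain
\begin{equation}
 |G(w)|\le\epsilon:=\exp\big(-cL\min\{1,(T/\tau)^\chi\}\big).
 \label{eq:disk}
\end{equation}

\emph{Step 2: extraction of coefficients.} Take the box $\mathcal B$ with corner $0$ and side $s\le N$. Let $|\alpha|\le\lmin s/(2\lsum)$, so that $\alpha\in\mathcal B$ and $\re\mu_\alpha\le\lmin s/2$. Let $\Lambda(\mu)=\sum_{k<J}\Lambda_k\mu^k$ equal $1$ at $\mu_\alpha$ and $0$ at the other nodes. By Lemma~1, for $r\ge0$,
\begin{equation}
 \sum\nolimits_k|\Lambda_k|r^k\le e^{C_1J}(\lsum+r/s)^{J-1}\le e^{CJ+s^{n-1}r}.
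 \label{eq:lagrange}
\end{equation}
Termwise differentiation gives
\begin{equation}
\begin{aligned}
 g_\alpha={}&e^{\mu_\alpha\tau}\,[\Lambda(-d/dw)G](\tau)\\
 &-\sum_{\alpha'\notin\mathcal B}g_{\alpha'}\Lambda(\mu_{\alpha'})e^{-(\mu_{\alpha'}-\mu_\alpha)\tau}.
\end{aligned}
\label{eq:extract}
\end{equation}

In the sum, $|\alpha'|\ge s$. Hence $J\le s^{n-1}|\alpha'|$ and $\re(\mu_{\alpha'}-\mu_\alpha)\ge\lmin|\alpha'|/2$. Take $\tau=C_3s^{n-1}$ with $C_3\ge2/\xi$ large. By \eqref{eq:lagrange}, each term has modulus at most $e^{-2s^{n-1}|\alpha'|}$, so the sum is bounded by $Ce^{-J}$.

For $k<J$, Cauchy's estimate and \eqref{eq:disk} give
\[
 |G^{(k)}(\tau)|\le k!\,s^{-(n-1)k}\epsilon\le s^k\epsilon .
\]
The first term of \eqref{eq:extract} is thus bounded by $e^{CJ}\epsilon$. By \eqref{eq:balance}, $\epsilon\le e^{-cN^n}$ for all $s\le N$. Choosing $s=\lfloor c'N\rfloor$ with $c'$ small gives $|g_\alpha|\le Ce^{-J}$.

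Use this bound for $|\alpha|\le\lmin s/(2\lsum)$ and the bound $2^{-|\alpha|}$ otherwise. Then $|g\circ\Psi|\le e^{-cN}$ on the unit polydisk. Its image under $\Psi$ contains a real cube around $x_e$, so (T1) proves (i). The argument applies equally to any fixed $U_r\subset U$.

\emph{Step 3: a test function.} Let $D=\lsum+e^{C_1+2}$ and fix an integer $k\ge D/\lmin$. Take the box with corner $\alpha_0=(ks,0,\dots,0)$ and side $s=\lceil C'N\rceil$, where $C'$ is chosen below. Define
\[
 P=\sum_{\alpha\in\mathcal B}\frac{c_\alpha}{c_{\max}}\Phi^\alpha,
 \qquad c_{\max}=\max_{\alpha\in\mathcal B}|c_\alpha| .
\]
Then $\|P\|_U\le e^{Cs}$. One coefficient has modulus $1$, so Cauchy's estimate shows that $|P\circ\Psi|\ge e^{-Cs}$ somewhere on the closed unit polydisk. By (T1), there is $x_*\in\Omega_0$ with
\begin{equation}
 |P(x_*)|\ge e^{-Cs}.
 \label{eq:Pbig}
\end{equation}

\emph{Step 4: duality.} Let $\omega=\sup_{g\in\mathcal G}|g(x_*)|\le1$. Every bounded holomorphic $g$ on $U$ satisfies
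\[
 |g(x_*)|\le\omega\max\{\|g\|_U,\ e^L\|g\circ x^\circ\|_{[0,T]}\}.
\]
The Hahn--Banach and Riesz theorems give a measure $\nu$ on $[0,T]$, of total variation at most $e^L$, such that for all these $g$,
\begin{equation}
 \Big|g(x_*)-\int g(x^\circ(t))\,d\nu(t)\Big|\le\omega\|g\|_U .
 \label{eq:dual}
\end{equation}
Let $p$ be the Laplace transform of $\nu$. Taking $g=\Phi^\alpha$ and using \eqref{eq:modes} shows that $|p(\mu_\alpha)|\le2e^{b|\alpha|}$, where $b$ depends only on $\|\Phi\|_U$.

For $C'$ large, $|p|\le e^J$ on the circle $|z-\mu_{\alpha_0}|=Ds$. If $T\le L^{1-1/n}$, this follows from Lemma~2. Otherwise it holds because the circle lies in $\re z\ge0$, where $\log|p|\le L=N^n$. The divided-difference formula in (T2) and Lemma~1 now give
\[
 \Big|\sum_{\alpha\in\mathcal B}c_\alpha p(\mu_\alpha)\Big|
 \le\frac{De^J}{(D-\lsum)^J}\le De^{-J}c_{\max}.
\]
Apply \eqref{eq:dual} to $P$ and use \eqref{eq:Pbig}:
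\[
 e^{-Cs}\le De^{-s^n}+\omega e^{Cs}.
\]
Since $n\ge2$, we obtain $\omega\ge e^{-CN}$ for large $L$.

Finally, any $g\in\mathcal G$ splits as $g_1+\mathrm ig_2$ with $g_1(z)=(g(z)+\overline{g(\bar z)})/2$. Both parts belong to $\mathcal G$ and are real at real points. This proves (ii). \hfill$\square$

\subsection{The Probed Transient}
In this subsection $\delta<a\le a_*$ and $v$ is given by \eqref{eq:dither}. Let $\Gamma=x^v([0,t_b])$. Compact subsets of $\R^n$ are polynomially convex, so they have arbitrarily small pseudoconvex neighborhoods \cite{Hormander}. Fix a pseudoconvex open set $V_0$ and $r>0$ with $U_{3r}\subset V_0\subset U$.

The first lemma shows that each level of the dither spreads smallness from the curve to a tube, with almost no loss in the exponent.

\textbf{Lemma 4:} Fix $i\le I$. With probability at least $1-e^{-2\ell_i}$, every holomorphic $g$ with $\|g\|_{U_{2r}}\le1$ and $\|g\|_\Gamma\le e^{-\ell_i}$ satisfies
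\begin{equation}
 \log|g(z)|\le-\ell_i\,(1-C/\log\ell_i)
 \label{eq:tube}
\end{equation}
at all $z\in\Cx^n$ with $\dist(z,\Gamma)\le a_i$.

\emph{Proof:} Write $\ell=\ell_i$ and $h=h_i$, and condition on all the other levels. Note that $a_i\le\ell^{-\log\ell}$ is smaller than any fixed power of $h$ when $a_*$ is small.

Let $\bar x$ be the disturbance-free trajectory driven only by the slower levels $\sum_{j>i}v_j$. By \eqref{eq:iss} and \eqref{eq:levels}, $\|x^v-\bar x\|\le Ca_i$. Divide $[0,t_b]$ into \emph{blocks} whose length is the largest power of $1/n$ not exceeding $\ell^{-3}$. Divide each block into \emph{trials} of length $nh$. There are at most $n\ell^4$ blocks, each with at least $\ell^{n+2}$ trials. The slower levels are constant on each block.

\emph{Step 1: the reach of one trial.} Given the past, the final state of a trial is a function $E(w)$ of the $nm$ values of $v_i$ in that trial. Since the trial is short, $E$ is holomorphic on the closed unit polydisk with values in $U_r$. We claim that the smallest of the $n$ singular values of $DE(0)$ is at least $ch^n$.

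Switching off the faster levels during the trial changes $DE(0)$ by $O(a_i)$, so we may do so. Let $Y(t)$ be the transition matrix of the variational equation, with time measured from the start of the trial. Its system matrix is $A+BK(t)$, where $K(t)$ has uniformly bounded derivatives of each order. The blocks of $Y(nh)^{-1}DE(0)$ are
\[
 \int_{kh}^{(k+1)h}Y(t)^{-1}B\,dt,\qquad 0\le k<n .
\]
By induction, the $j$th derivative of $Y^{-1}B$ is
\[
 Y^{-1}\Big[(-A)^jB+\sum\nolimits_{k<j}A^kB\,C_{kj}(t)\Big]
\]
with bounded matrices $C_{kj}$. By controllability, for every unit vector $\eta$, one of the first $n$ Taylor coefficients of $\eta^TY^{-1}B$ has norm at least $c$. A polynomial of degree less than $n$ is determined by its means on $n$ consecutive unit intervals. After rescaling time by $h$, one of the displayed integrals, multiplied by $\eta^T$, therefore has norm at least $ch^n-Ch^{n+1}$. This proves the claim.

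Put $\varrho=a_ih^{-n-1}$, which is $o(h^n)$. The second derivatives of $E$ are bounded near $0$. By the inverse function theorem, the image of the polydisk of radius $\varrho$ contains the complex ball of radius $ca_i/h$ around $E(0)$. If $t$ is the end of the trial, then $\|E(0)-\bar x(t)\|\le Ca_i$ by \eqref{eq:iss}. The image thus contains the ball of radius $a_ih^{-1/2}$ around $\bar x(t)$.

\emph{Step 2: a good trial in every block.} The holomorphic functions bounded by $1$ on $U_{2r}$ have an $e^{-\ell}$-net in the norm $\|\cdot\|_{U_r}$ with at most $\exp(C\ell^{n+1})$ members. To see this, round the Taylor coefficients up to degree $C\ell$ on finitely many fixed polydisks, and choose one function for each rounded list that occurs.

Call a trial \emph{good} for a member $\tilde g$ of the net if $|\tilde g\circ E|\le2e^{-\ell}$ on at least half of the cube $[-a_i,a_i]^{nm}$. This property is determined before the trial starts. For a given $\tilde g$ and block, consider the event that no trial is good and yet $|\tilde g|\le2e^{-\ell}$ at the final state of every trial. By successive conditioning, its probability is at most $2^{-\ell^{n+2}}$. A union bound shows that, with probability at least $1-e^{-2\ell}$, none of these events occurs.

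Assume this from now on. Given $g$ as in the lemma, choose $\tilde g$ in the net within $e^{-\ell}$ of $g$. Then $\|\tilde g\|_\Gamma\le2e^{-\ell}$, so every block contains a good trial for $\tilde g$.

\emph{Step 3: smallness on a ball.} For a good trial, let $\phi(\sigma)\le0$ be the maximum of $\log|\tilde g\circ E|$ on the polydisk of radius $\sigma$. We may assume that it is finite. It is convex in $\log\sigma$, so
\begin{equation}
 \phi(\sigma)\le\phi(2a_i)\,\frac{\log\sigma}{\log(2a_i)},\qquad 2a_i\le\sigma\le1 .
 \label{eq:convex}
\end{equation}
At scale $a_i$, (T1) gives
\[
 \phi(2a_i)\le c(\log2-\ell)+(1-c)\phi(4a_i).
\]
Insert \eqref{eq:convex} with $\sigma=4a_i$ and use $\log(1/a_i)\ge(\log\ell)^2$. This gives $\phi(2a_i)\le-\ell(1-C/\log\ell)$. Since $\log(\varrho/a_i)\le C\log\ell$, \eqref{eq:convex} gives a bound of the same form for $\phi(\varrho)$. By Step~1, every block contains a time $t$ at which
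\begin{equation}
 \log|\tilde g(\bar x(t)+z)|\le-\ell(1-C/\log\ell)
 \label{eq:ball}
\end{equation}
for all complex $z$ with $\|z\|\le a_ih^{-1/2}$.

\emph{Step 4: interpolation in time.} Fix such a $z$ and any $t\in[0,t_b]$. Put $k=\lceil\ell/\log\ell\rceil$. Choose $2k$ consecutive blocks whose union contains $t$ and on which the slower levels are constant. This is possible because their total length is at most $\ell^{-2}$, the grids are nested, and $h_{i+1}>\ell^{-2}$ if $i<I$.

On these blocks $\bar x$ solves an autonomous analytic equation. Hence $\tilde g(\bar x(\cdot)+z)$ continues holomorphically, with modulus at most $1$, to a disk of fixed radius around $t$. Interpolate it at $k$ times satisfying \eqref{eq:ball}, taken from alternate blocks. The $j$th and $j'$th nodes are at least $|j-j'|$ block lengths apart. The moduli of the Lagrange basis polynomials at $t$ therefore sum to at most
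\[
 \sum_{j=1}^k\frac{(2k)^{k-1}}{(j-1)!\,(k-j)!}\le(4e)^k\le e^{C\ell/\log\ell}.
\]
By (T2), the remainder is at most $(C\ell^{-2})^k\le e^{-\ell}$. Thus \eqref{eq:ball} holds for all $t\in[0,t_b]$, with a larger $C$. These balls cover the tube of radius $a_i$ around $\Gamma$. Since $\|g-\tilde g\|_{U_r}\le e^{-\ell}$, \eqref{eq:tube} follows. \hfill$\square$

\textbf{Lemma 5:} With probability at least $1-a$, every holomorphic $g$ with $\|g\|_U\le1$ and $\|g\|_\Gamma\le\delta$ satisfies $\|g\|_\Omega\le\delta^{c\beta}$.

\emph{Proof:} By \eqref{eq:levels}, the conclusion of Lemma~4 holds at all levels with probability at least $1-a$. Put $\ell_{I+1}=L_a$ and
\[
 V_{i+1}=\{z\in V_i:\dist(z,\partial V_i)>1/\ell_{i+1}\}.
\]
These sets are pseudoconvex, because $-\log\dist(\cdot,\partial V_i)$ is plurisubharmonic. For small $a_*$, they all contain $U_{2r}$.

Fix $z_0\in\Omega$ with $g(z_0)\ne0$. Starting from $g^{(0)}=g$, we construct holomorphic functions with
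\[
 \|g^{(i)}\|_{V_i}\le1,\qquad\|g^{(i)}\|_\Gamma\le e^{-\ell_i},
\]
and track the exponents $\beta_i=-\ell_i^{-1}\log|g^{(i)}(z_0)|$. Given $g^{(i)}$, apply (T3) on $V_i$ to
\[
 \psi=\frac{\ell_{i+1}+n\log(1/a_i)}{\ell_i(1-C/\log\ell_i)}\,\log|g^{(i)}| ,
\]
with $C$ from \eqref{eq:tube}. We have $\psi\le0$ on $V_i$, and $e^\psi\le a_i^ne^{-\ell_{i+1}}$ within distance $a_i$ of $\Gamma$. The resulting function $F$ is thus bounded by $\ell_{i+1}^n$ on $V_{i+1}$ and by $e^{-\ell_{i+1}}$ on $\Gamma$. Set $g^{(i+1)}=\ell_{i+1}^{-n}F$. The lower bound on $|F(z_0)|$ gives
\[
 \beta_{i+1}\le
 \frac{1+n\log(1/a_i)/\ell_{i+1}}{1-C/\log\ell_i}\,\beta_i
 +C\frac{\log\ell_{i+1}}{\ell_{i+1}} .
\]

For $i<I$, the multiplier is at most $1+C/\log\ell_i$. These factors have a bounded product by \eqref{eq:levels}. For $i=I$, the multiplier is bounded because $a_I=a^2$. Summing the additive terms gives
\begin{equation}
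 \beta_{I+1}\le C\beta_0+C(\log L_a)/L_a .
 \label{eq:renorm}
\end{equation}

The last function $g^{(I+1)}$ is bounded by $a$ on $\Gamma$. By \eqref{eq:iss} and Cauchy's estimate, it is bounded by $Ca\le\sqrt a$ on $x^\circ([0,t_b])$. Lemma~3(i) on $U_{2r}$ gives $\beta_{I+1}\ge c\beta$. Since $N(L_a,T)$ is at least a fixed positive power of $L_a$, the last term of \eqref{eq:renorm} is negligible compared with $\beta$. Hence $\beta_0\ge c\beta$, and $|g(z_0)|=\delta^{\beta_0}\le\delta^{c\beta}$. \hfill$\square$

\subsection{Proof of Theorem 1}
Put $L=\log(1/\delta)$. The number $L\beta\ge N(L_a,T)$ is large when $a_*$ is small. Constant prefactors can therefore be absorbed into $\delta^{c\beta}$ and $\delta^{C\beta}$.

\emph{Step 1: convergence of the weights.} After $t_b$, \eqref{eq:law} is a gradient flow, in the metric $H$, of
\[
 \mathcal J(W)=\tr(W^THW)+\kappa\int_0^{t_b}\|y-W^TS_f\|^2dt .
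\]
It converges to the minimizer $\overline W$ with exponential rate at least $\gamma$. Since $\|y-W^{*T}S_f\|\le2\delta/\lambda_f$,
\[
 \mathcal J(\overline W)\le\mathcal J(W^*)\le R^2+4/\lambda_f^2 .
\]
Let $g$ be a component of $f-\overline W^TS$, and let $g_f$ be the filtered version of $g(x(t))$. By \eqref{eq:net}, $\|g\|_U\le C$. The bound on $\mathcal J$ and $\|d_f\|\le\delta/\lambda_f$ also give $\|g_f\|_{L^2(0,t_b)}\le C\delta\sqrt{t_b}$.

\emph{Step 2: accuracy on $\Omega$.} The signal $g(x(t))$ is bounded and Lipschitz, and $\dot g_f=g(x)-\lambda_fg_f$. Hence $g_f$ and $\dot g_f$ have bounded Lipschitz constants. The elementary interpolation inequalities on intervals of length one give
\[
 |g_f|\le C(\delta\sqrt{t_b})^{2/3},\qquad
 |\dot g_f|\le C(\delta\sqrt{t_b})^{1/3}.
\]
Now $t_b\le L$, and $\|x-x^v\|\le C\delta$ by \eqref{eq:iss}. Therefore $|g|\le\delta^{1/4}$ on $x^v([0,t_b])$ for small $\delta$.

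Apply Lemma~5 to $(g/C)^4$ if $a>\delta$, and Lemma~3(i) if $a\le\delta$. This proves \eqref{eq:upper}. The event in Lemma~5 does not involve $d$, so the bound holds for all disturbances at once. A consistent competitor differs from $f$ by at most $2\delta$ on the record, and the same lemmas apply to this difference. This proves (i).

\emph{Step 3: the indistinguishable plant.} Take $g$ from Lemma~3(ii), with $L_a$ in place of $L$. By \eqref{eq:iss} and Cauchy's estimate, every input with $\|v\|\le a$ gives
\[
 |g(x^v(t))|\le Ce^{-L_a}\le e^{-L_a/2},\qquad 0\le t\le T .
\]
Let $k=\lceil2L/L_a\rceil\le3L/L_a$ and let $\eta\in\R^m$ be a unit vector. Put $f_1=f+g^k\eta$. This competitor reproduces the record under the disturbance $-g^k(x^v(t))\eta$, whose norm is at most $\delta$. Moreover,
\[
 \|f_1-f\|_{\Omega_0}\ge e^{-CkN(L_a,T)}\ge\delta^{3C\beta}.
\]
This proves \eqref{eq:lower} after enlarging $C$. The triangle inequality gives the last assertion of (ii). \hfill$\square$

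\subsection{Consequences}
Lemma~3 also verifies the excitation hypothesis of \cite{EDL} in the disturbance-free case, with the adaptive weights in the loop.

\textbf{Corollary 1 (automatic FTE):} Let $d=0$, and let (A1)--(A3) hold for $u_0=Kx-\widehat W(0)^TS(x)$. Use the controller $u=Kx-\widehat W^TS(x)$ and the learning law of \cite{EDL}, with scalar adaptation gain $\gamma$, the other gains fixed, and data collection starting at $t=0$. For $\gamma=0$ and for all but finitely many $\gamma>0$, the complete matrix $M(t_b)$ is positive definite for every $t_b>0$ up to which the solution exists.

\emph{Proof:} If $w^TM(t_b)w=0$, then $w^TS_f$ and hence $w^TS(x(t))$ vanish on $[0,t_b]$. It suffices to show that the Taylor coefficients of $S(x(t))$ at $t=0$ span $\R^q$.

Let $\gamma=0$ and let $w$ annihilate these coefficients. By analyticity, $w^TS$ vanishes along $x^\circ$. Lemma~3(i) with $L\to\infty$ gives $w^TS=0$ on $\Omega$. Distinct Gaussians are linearly independent on a cube, so $w=0$. Thus some $q\times q$ minor of the coefficients is nonzero at $\gamma=0$. The closed-loop equations are analytic and affine in $\gamma$, so this minor is a nonzero polynomial in $\gamma$. \hfill$\square$

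The last step is a zero--one argument of the type used in \cite{Boulle}; Lemma~3 supplies the nondegenerate case.

\textbf{Remark 1:} Conditions \eqref{eq:dioph} and (A3) are generic. In a bounded set of pole configurations, those with $|\sum_jk_j\lambda_j|<e^{-|k|}$ have measure $O(e^{-|k|})$, and exact resonances have measure zero. By the Borel--Cantelli lemma, \eqref{eq:dioph} holds for almost every characteristic polynomial. Adding $K(x-x_e)$ to $u_0$ changes this polynomial through a polynomial map of $K$. The map is onto by pole placement, so it is a submersion outside a null set. Hence almost every stabilizing $K$ satisfies \eqref{eq:dioph}. Assumption (A3) excludes only the zero sets of $n$ nonzero analytic functions.

\textbf{Remark 2:} The cube $\Omega_0$ may be arbitrarily small and centered on the trajectory. Without probing, the worst-case error there is at least $e^{-CN(L,T)}$, which eventually exceeds every fixed power of $\delta$. Restricting attention to a fixed neighborhood of the trajectory thus changes only the constants in the exponent. This does not contradict \cite{EDL}, whose bounds concern a fixed network and contain its excitation level.

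\textbf{Remark 3:} By \eqref{eq:N}, a window of length of order $L_a^{1-1/n}$ is necessary and sufficient for the best order of $\beta$. For a fixed probing amplitude, this freezing time stays bounded as $\delta\to0$. The damping ratio affects the order of $\beta$ only on shorter windows.

\textbf{Remark 4:} The proof of Theorem~1(ii) uses only that the state stays within $O(a)$ of $x^\circ$. The limit therefore also binds any adaptive or high-gain controller that follows $x^\circ$ with this accuracy. In Theorem~1(i), the network is refined as $\delta\to0$, and the fastest dither rate grows as a power of $\log(1/\delta)$. Neither has been optimized.

\section{Illustrative Example}
Consider the second-order plant
\[
 \dot x_1=x_2,\qquad\dot x_2=u+f(x)+d,
\]
where $f$ is analytic with $f(0)=0$ and $Df(0)=0$. The gain used in \cite{EDL} is $u_0=-2.2x_1-2.2\sqrt3\,x_2$. It gives two real poles with ratio $(23+\sqrt{429})/10$. This is a quadratic irrational, so \eqref{eq:dioph} holds by Liouville's inequality. For almost every initial state in the domain of attraction, Theorem~1 applies with
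\[
 \beta=\min\big\{L_a^{-1/2},\,(T/L_a^2)^{1/3}\big\}.
\]

If the gain is changed to give a stable complex pair, \eqref{eq:dioph} always holds. In that case (A3) holds at every nonzero initial state in the domain of attraction. Table~\ref{tab} lists the resulting rates. They are consequences of Theorem~1 and are not simulation results. Their constants differ between loops, so the ranking is asymptotic.

\begin{table}[h]
\caption{Optimal errors for $n=2$ and fixed $T$, with $L=\log(1/\delta)$}
\label{tab}
\centering
\begin{tabular}{cccc}
\toprule
$\xi$ & $\chi$ & No probing & Amplitude $a\ge\delta$\\
\midrule
$1$ & $1$ & $e^{-\Theta(L^{1/3})}$ & $\delta^{\Theta((\log(1/a))^{-2/3})}$\\
$1/\sqrt2$ & $2$ & $e^{-\Theta(L^{1/4})}$ & $\delta^{\Theta((\log(1/a))^{-3/4})}$\\
$1/2$ & $3$ & $e^{-\Theta(L^{1/5})}$ & $\delta^{\Theta((\log(1/a))^{-4/5})}$\\
\bottomrule
\end{tabular}
\end{table}

The proof explains why oscillation lowers the exponent. Terms of degree up to $N$ are separated at times of order $N^{n-1}$. A short record must be continued to those times through a sector of half-angle $\arcsin\xi$, and light damping narrows the sector. Lemma~2 shows that no other use of the data avoids this loss.

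\section{Conclusion}
For controllable analytic plants regulated to a generic stable operating point from a generic initial state, the optimal error from a finite transient is $\delta^{\Theta(\beta)}$ when the disturbance and the probing are small. The exponent $\beta$ is explicit in the state dimension, the window length, the damping ratio, and the larger of the probing and disturbance amplitudes. A multirate dither and a Gaussian network trained from the EDL memory matrices attain it. The constants in the exponent remain undetermined, as does the optimal rate when large weight updates are fed back during the window.

\end{document}
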